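\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Power}}
\allowdisplaybreaks

\begin{document}

\title{A selectively weighted false discovery rate procedure with finite-sample control and minimax power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sGBH procedure of Chen and Sarkar uses the same p-values to select groups of hypotheses, weight them and test them. Its known false discovery rate (FDR) bound is useful only when the groups containing false nulls are recovered exactly, and we show that the bound can fail even then. We give a correction under which the FDR is at most the nominal level for independent p-values, any number of groups and any monotone selection rule, without splitting or censoring the data. For one explicit rule, the corrected procedure asymptotically matches the oracle sGBH at a slightly smaller level when false nulls are plentiful in their groups. We also prove a finite-sample lower bound on its power and an upper bound of the same form for all procedures. For Normal means that are sparse both across and within groups, these bounds locate the sharp testing boundary, which the procedure attains adaptively. The usual monotone or censored weights provably miss this boundary.
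\end{abstract}

\section{Introduction}

When hypotheses come in groups and only a few ``interesting'' groups contain false nulls, an FDR procedure can gain power by spending its level on those groups. The GBH procedure of Hu et al.\ (2010) does so by weighting the p-values before applying the BH procedure of Benjamini and Hochberg (1995). Chen and Sarkar (2019) added a step that estimates the set $S$ of interesting groups by $\hat S$, and called the result the plug-in adaptive sGBH. For independent p-values and nominal level $\alpha$, their main result (Theorem 2 there) is the bound
\begin{equation}
\FDR\le\alpha\,\frac{1-\tilde\pi_0}{1-\check\pi_0}+\Pr(\hat S\ne S)+\Pr(\hat\pi_{0,\hat S}>\check\pi_0).\label{eqCS}
\end{equation}
Here $\tilde\pi_0$ is the proportion of true nulls in the interesting groups, $\hat\pi_{0,\hat S}$ is its estimate, and $\check\pi_0<1$ is a constant. If many uninteresting groups are each screened by a test of fixed size, then $\Pr(\hat S\neq S)$ is close to $1$ and (\ref{eqCS}) says nothing. Chen and Sarkar left open the design of a selection scheme under which sGBH is conservative, i.e., has $\FDR\le\alpha$, in finite samples.

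Finite-sample results for BH with learned weights mostly use one of two devices. The weights are monotone in all the p-values (Bogomolov and Nandi, 2025; Ignatiadis et al., 2026, Theorem 3.4), or they are computed after the small p-values have been censored (Nandi and Sarkar, 2018; Ignatiadis and Huber, 2021; Zhao and Zhou, 2024). The weights of sGBH are of neither type, since selecting one group takes weight from the others and the evidence for selecting it lies in its small p-values. Benjamini and Bogomolov (2014) and Heller et al.\ (2018) do adjust for selection, but they control error rates averaged over, or conditional on, the selected groups. Masking (Lei and Fithian, 2018) and conditional calibration (Fithian and Lei, 2022) are other routes to FDR control, for which we know of no optimality theory in the present setting.

As for power, Abraham et al.\ (2024) found the sharp minimax testing risk for sparse sequences without groups, and Butucea et al.\ (2023) studied the recovery of whole groups. Under sparsity both across and within groups, optimal rates are known up to constant factors for estimation (Cai et al., 2022) and for exact recovery (Liu et al., 2025).

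\subsection{Main contribution}

We modify the weights of sGBH so that the right-hand side of (\ref{eqCS}) can be replaced by $\alpha$ (Theorem \ref{thmFDR}). No consistency is required, and the number and sizes of the groups are arbitrary. Some modification is necessary, since the original procedure can have FDR of order $\alpha\log(1/\alpha)$ when $S$ is known, and FDR near $1$ when $S$ is estimated (Proposition \ref{propFail}).

We then construct a particular version, the ``scan sGBH'', for which this guarantee comes with optimal power. It recovers the rejections of the oracle sGBH at a slightly smaller level when the groupwise proportions can be estimated (Theorem \ref{thmOracle}). For arbitrary numbers of false nulls per group and arbitrary non-increasing alternative densities, one explicit function bounds both its power and the best attainable power (Theorem \ref{thmPower}).

For example, suppose that $s$ out of $l$ groups of size $n$ each contain $k$ Normal means of size $\mu$. We show that the boundary between possible and impossible testing is
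\begin{equation}
\mu_*=\sqrt{2\log(n/k)+2k^{-1}\log(l/s)},\label{eqBoundary}
\end{equation}
we compute the minimax risk near this boundary, and we show that the scan sGBH attains it without knowing $s$, $k$ or $\mu$ (Corollary \ref{corNormal}). For fixed $k$, monotone weights and weights censored at a fixed level lose the factor $k^{-1}$ in (\ref{eqBoundary}) (Proposition \ref{propSep}).

\subsection{Organization of article}

Section \ref{secSet} gives the setting and the counterexamples. Section \ref{secAdap} develops the corrected procedure, and Section \ref{secPower} studies its power. Limitations are discussed in Section \ref{secDis}. All proofs are in the appendix.

\section{Grouped hypotheses testing and the plug-in sGBH}\label{secSet}

Let $H_1,\ldots,H_m$ have p-values $\p=(p_1,\ldots,p_m)\in(0,1]^m$, and let $I_0$ index the true nulls. Write $\p_{-i}$ for $\p$ without $p_i$, and $(t,\p_{-i})$ for $\p$ with $p_i$ replaced by $t$. Put $\p^i=(1,\p_{-i})$. We assume
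\begin{equation}
\Pr(p_i\le t\mid\p_{-i})\le t\quad\text{for all }t\in[0,1]\text{ and }i\in I_0.\label{eqInd}
\end{equation}
This holds for independent p-values with super-uniform nulls, and it allows any dependence among the false nulls. Monotonicity in a vector is meant coordinatewise, $x^+=\max(x,0)$, and $0/0=0$.

The indices are partitioned into known groups $G_1,\ldots,G_l$. Group $j$ has size $n_j$, contains $k_j$ false nulls, and has null proportion $\pi_{j0}=1-k_j/n_j$. Let $S=\{j:k_j>0\}$, $s=|S|$ and $K=\sum_jk_j$. If a procedure makes $R$ rejections, $V$ of them false, then $\mathrm{FDP}=V/R$ and $\mathrm{TDP}=(R-V)/K$. Their expectations are the FDR and the power.

The weighted BH procedure with level $\alpha\in(0,1)$ and weights $W_i\ge0$ sets
\[
R=\max\bigl\{r\ge0:\#\{i:p_i\le\alpha rW_i\}\ge r\bigr\}
\]
and rejects the $R$ hypotheses with $p_i\le\alpha RW_i$. Thus $W_i=1/m$ gives BH. The rejection set grows when weights increase or p-values decrease, and it contains every set $B$ such that $p_i\le\alpha|B|W_i$ for all $i\in B$.

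In this notation, the oracle sGBH gives $i\in G_j$ the weight $k_j/(n_j\pi_{j0}K)$. Given estimates $\hat\pi_{j0}$ computed within the groups, the plug-in sGBH uses
\begin{equation}
W_i=\frac{a_j}{n_j\hat\pi_{j0}A},\qquad a_j=n_j(1-\hat\pi_{j0})^+\one\{j\in\hat S\},\qquad A=\sum_{j=1}^la_j.\label{eqPlug}
\end{equation}
Chen and Sarkar assume that each $\hat\pi_{j0}$ is monotone and ``reciprocally conservative'', meaning that $\E[1/\hat\pi_{j0}(0,\p_{-i})]\le1/\pi_{j0}$ for $i\in I_0\cap G_j$. Their text says non-increasing, but their proof and examples require non-decreasing. The main example is the estimator of Storey et al.\ (2004),
\begin{equation}
\hat\pi_{j0}=\frac{1+\#\{i\in G_j:p_i>\lambda\}}{n_j(1-\lambda)},\qquad\lambda\in(0,1).\label{eqStorey}
\end{equation}

\begin{proposition}\label{propFail}
Each of the following occurs for the plug-in sGBH along a sequence of problems with independent p-values, uniform nulls and $S\ne\varnothing$.
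\begin{enumerate}
\item[(a)] Fix $\alpha<1/4$ and an integer $M\ge2$. There are two groups, $\hat S=S$, $\tilde\pi_0=1/2$, the estimators are non-decreasing, reciprocally conservative and consistent, and
\[
\liminf_{m\to\infty}\FDR\ge\alpha(1-\alpha)e^{-\alpha M}\sum_{r=1}^M\frac1r.
\]
\item[(b)] The estimator is (\ref{eqStorey}), each group is selected by the Simes test at level $\alpha/2$, and $\FDR\to1$.
\end{enumerate}
\end{proposition}

The bound in (a) exceeds $0.086$ for $\alpha=0.05$ and $M=7$. It has order $\alpha\log(1/\alpha)$ for $M=\lceil1/\alpha\rceil$, an inflation of the kind studied by Su (2018). Chen and Sarkar state (\ref{eqCS}) for some $\check\pi_0$, which is automatic as $\check\pi_0\uparrow1$, but they apply it at $\check\pi_0=\tilde\pi_0$. Part (a) shows that (\ref{eqCS}) fails for $\check\pi_0$ slightly above $\tilde\pi_0$. Their asymptotic conclusion also fails if consistency means convergence in probability; their proof takes it to mean exact equality with probability tending to $1$. The cause is that lowering a p-value raises $A$ and can therefore lower $R$.

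\section{A conservative adaptive sGBH}\label{secAdap}

The weight in (\ref{eqPlug}) has two parts. The ratio $a_j/A$ is the share of the level given to group $j$, and $n_j\hat\pi_{j0}$ estimates the number of true nulls among which this share is divided. We place one condition on each part.

\begin{definition}\label{defScore}
A ``score system'' is a collection of non-increasing functions $a_1,\ldots,a_l,A$ of $\p$ such that $0\le a_j\le A<\infty$ and, for every $\p$,
\begin{equation}
\sum_{j=1}^lq_j(\p)\le1,\qquad\text{where }q_j(\p)=\max_{i\in G_j}\frac{a_j(\p^i)}{A(\p^i)}.\label{eqShare}
\end{equation}
\end{definition}

Call a selection rule monotone if lowering p-values never removes a group from $\hat S$. With a monotone rule and non-decreasing estimators, the $a_j$ in (\ref{eqPlug}) always belong to a score system. If each group is selected from its own p-values, as by the Simes, Fisher or one-sided Kolmogorov--Smirnov test, take $A=\sum_ja_j$. For any other monotone rule, take $A(\p)=\max_i\sum_ja_j(0,\p_{-i})$. In both cases $q_j\le a_j/\sum_{j'}a_{j'}$.

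\begin{definition}\label{defEst}
A positive, non-decreasing estimator $\hat\pi_{j0}$ is ``pointwise reciprocally conservative'' if there are functions $\phi_i(\p)\ge0$, $i\in G_j$, such that $\phi_i$ is non-decreasing in $p_i$, $\sum_{i\in G_j}\phi_i\le1$, and
\[
\frac1{n_j\hat\pi_{j0}(0,\p_{-i})}\le\int_0^1\phi_i(t,\p_{-i})\,dt\quad\text{for all }i\in G_j\text{ and all }\p_{-i}.
\]
\end{definition}

The estimator (\ref{eqStorey}) qualifies, with $\phi_i=\one\{p_i>\lambda\}/\#\{i'\in G_j:p_{i'}>\lambda\}$. So do the constant $1$, with $\phi_i=1/n_j$, and every non-decreasing estimator that is at least as large as one of these.

Fix $\epsilon\in(0,1/2]$ and an offset $u\in[0,1)$, and let $\Gamma=\{(1-\epsilon)^{u+r}:r\in\mathbb Z\}$. The ``corrected sGBH'' rejects nothing if $A(\p)=0$, and otherwise proceeds as follows.
\begin{enumerate}
\item Round $A(\p)$ up to the nearest point $\bar A$ of $\Gamma$.
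\item Call $i$ ``pivotal'' if replacing $p_i$ by $1$ would lower $\bar A$, i.e., if $A(\p^i)\le(1-\epsilon)\bar A$. Set $\gamma_i=\epsilon^2$ if $i$ is pivotal and $\gamma_i=1-\epsilon$ otherwise.
\item Apply the weighted BH procedure with
\begin{equation}
W_i=\gamma_i\,\frac{a_j(\p^i)}{n_j\hat\pi_{j0}\bar A},\qquad i\in G_j.\label{eqW}
\end{equation}
\end{enumerate}

\begin{theorem}\label{thmFDR}
Assume (\ref{eqInd}), and let each $\hat\pi_{j0}$ be pointwise reciprocally conservative.
\begin{enumerate}
\item[(a)] For every score system and every $\epsilon$ and $u$, the corrected sGBH has $\FDR\le\alpha$.
\item[(b)] Let $\sigma_j$ be any statistic of the p-values in $G_j$ with countably many values. Call group $j$ stable if no change of a single p-value alters $\sigma_j$. Choose the score system as any function of the observed $(\sigma_1,\ldots,\sigma_l)$, and set $W_i=0$ in the groups that are not stable. Then again $\FDR\le\alpha$.
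\end{enumerate}
\end{theorem}

Part (b) admits non-monotone tests, such as the two-sided Kolmogorov--Smirnov test, and scores built from rounded values of arbitrary groupwise estimators. With the scores (\ref{eqPlug}), a non-pivotal index keeps at least the fraction $(1-\epsilon)^2a_j(\p^i)/a_j(\p)$ of its plug-in weight.

Evaluating $a_j$ at $\p^i$ prevents a p-value from selecting its own group. Leave-one-out devices of this kind are due to Benjamini et al.\ (2006), Nandi and Sarkar (2018, Lemma 1), Zhao and Zhou (2024) and Ignatiadis et al.\ (2026). Steps 1 and 2 deal with the non-monotonicity caused by $A$. The stability check in (b) is in the spirit of Dwork and Lei (2009).

\subsection{Selecting the interesting groups}

We now specify the scores. From here on the p-values are independent, the null ones are uniform, and $S\ne\varnothing$. Let $\hat\pi_{j0}$ be given by (\ref{eqStorey}), and let $p_{j(1)}\le\cdots\le p_{j(n_j)}$ be the p-values in $G_j$, with $p_{j(0)}=0$. The function $f(t)=2t^{-1}\{2+\log(1/t)\}^{-2}$ is a non-increasing density on $(0,1]$. Define
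\begin{gather*}
T_j=\Bigl\{n_j(1-\hat\pi_{j0})-\frac{\sqrt{n_j\log m}}{1-\lambda}\Bigr\}^+,\qquad
U_j=1+\max_{0\le r\le n_j}\{r-2n_jp_{j(r)}\},\\
E_j=\max_{0\le r\le n_j}2^{-r-1}\binom{n_j}{r}^{-1}\prod_{h=1}^rf(p_{j(h)}).
\end{gather*}
Both $T_j$ and $U_j$ estimate $k_j$. The first is suited to many false nulls. The second, a bound of the type of Meinshausen and Rice (2006), is suited to a few strong ones. The scan statistic $E_j$ measures the evidence that $j\in S$. It is an e-value built from a calibrator in the sense of Vovk and Wang (2021).

The ``scan sGBH'' is the corrected sGBH whose scores are defined by
\begin{equation}
h_j(x)=\max\bigl\{T_j,\ \min(U_j,\epsilon xE_j/l)\bigr\},\qquad A=1+\sum_{j=1}^lh_j(A),\qquad a_j=h_j(A).\label{eqScan}
\end{equation}
Selection here is gradual. A group receives its full estimated count once $E_j\ge lU_j/(\epsilon A)$, and this threshold falls as more false nulls are found elsewhere. The form imitates posterior probabilities in the two-level model of Liu et al.\ (2016), but no such model is assumed.

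\begin{lemma}\label{lemScan}
Equation (\ref{eqScan}) has a unique solution $A\ge1$ and defines a score system. Further,
\begin{equation}
\frac{A(\p)}{A(\p^i)}\le\frac{1+a_j(\p)}{1+a_j(\p^i)}\quad\text{for }i\in G_j,\label{eqStable}
\end{equation}
and $\E[\sum_{j\notin S}a_j/A]\le\epsilon+1/m$.
\end{lemma}

So the scan sGBH is conservative, and the share it wastes on uninteresting groups is small however many of them there are. We first compare it with the oracle.

\begin{theorem}\label{thmOracle}
Fix $\epsilon$, and draw $u$ uniformly and independently of $\p$. Let the groups and $\lambda$ vary with $m$ so that $\pi_{j0}>0$ for $j\in S$,
\[
\max_{j\in S}\frac{|\hat\pi_{j0}-\pi_{j0}|}{\pi_{j0}(1-\pi_{j0})}\to0\text{ in probability},\qquad
\min_{j\in S}\frac{(1-\lambda)k_j}{\sqrt{n_j\log m}}\to\infty.
\]
Then, with probability tending to $1$, the scan sGBH at level $\alpha$ rejects every hypothesis that the oracle sGBH rejects at level $(1-\epsilon)^4\alpha$.
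\end{theorem}

Consistency is thus needed only for power, and only in the interesting groups.

\section{Optimal power under sparse configurations}\label{secPower}

We next drop all assumptions on the $k_j$. Suppose that each false null p-value $p_i$ has a non-increasing density $g_i$. For $j\in S$ and $i\in G_j\setminus I_0$, put
\[
Y_i=\log\frac{k_jg_i(p_i)}{n_j},\qquad\Lambda_j=\Bigl(\log\frac{lk_j}{K}\Bigr)^+.
\]
The variable $Y_i$ is the evidence against $H_i$ that remains after paying for its location within the group, and $\Lambda_j$ is the cost of locating the group. For real $\Delta$, call the false null $i\in G_j$ ``$\Delta$-visible'' if
\begin{equation}
Y_i>\Delta\qquad\text{and}\qquad\sum_{i'\in G_j\setminus I_0}Y_{i'}^+>\Lambda_j+k_j\Delta.\label{eqVis}
\end{equation}
Let $\mathcal P(\Delta)$ be the expected fraction of false nulls that are $\Delta$-visible, and let
\[
D=\max_{j\in S}\{\log(n_j/k_j)+\Lambda_j/k_j\}\le2\log m.
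\]
For groups of equal size, a ``rearrangement'' of a configuration permutes the groups and the hypotheses within each group. It does not change $\mathcal P$.

\begin{theorem}\label{thmPower}
\begin{enumerate}
\item[(a)] For every $\Delta\ge36+8\log(1+D)$, the scan sGBH satisfies
\[
\FDR\le\alpha\qquad\text{and}\qquad\Pow\ge\mathcal P(\Delta)-\frac{70\,e^{-\Delta/4}}{\alpha\epsilon^3(1-\lambda)}.
\]
\item[(b)] Suppose that the groups have equal size, and that either $s\le l/2$ or the $k_j$, $j\in S$, are equal. For every $\Delta>0$ and every procedure, possibly randomized, there is a rearrangement under which
\[
\Pow\le\mathcal P(-\Delta)+\FDR+10\,e^{-\Delta/4}.
\]
\end{enumerate}
\end{theorem}

The procedure in (b) may know all the counts $k_j$ and densities $g_i$, lacking only their positions. The scan sGBH knows none of them. For small FDR the two bounds agree whenever $\mathcal P$ varies little over $[-\Delta,\Delta]$. With $\epsilon$ and $\lambda$ fixed, a margin $\Delta$ of order $\log\log m+\log(1/\alpha)$ always makes the error terms vanish.

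\subsection{The Normal means problem}

Let $p_i=1-\Phi(z_i)$, where the $z_i\sim\mathsf{Normal}(\mu_i,1)$ are independent, $\Phi$ is the standard Normal distribution function, and $H_i$ states that $\mu_i=0$. Let all groups have size $n$. Let $\Theta$ be the set of mean vectors with exactly $s$ interesting groups, each having exactly $k$ nonzero means, all at least $\mu>0$. The risk of a procedure is $\sup_\Theta(\FDR+1-\Pow)$. Write $\mathcal R$ for the risk of the scan sGBH and $\mathcal R^*$ for the infimum of the risks of all procedures. With independent standard Normal $Z_1,\ldots,Z_k$, define
\[
b=\frac\mu2-\frac{\log(n/k)}\mu,\qquad c=\frac{\log(l/s)}{k\mu},\qquad
Q(\delta)=\Pr\Bigl(Z_1+b>\delta,\ \frac1k\sum_{h=1}^k(Z_h+b)^+>c+\delta\Bigr).
\]

\begin{corollary}\label{corNormal}
Let $\mu\to\infty$, with $l,n,s,k$ varying arbitrarily. Fix $\epsilon$ and $\lambda$, and let $\alpha\to0$ with $\log(1/\alpha)=o(\mu)$. Then, for every fixed $\delta>0$,
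\begin{equation}
1-Q(-\delta)-o(1)\le\mathcal R^*\le\mathcal R\le1-Q(\delta)+o(1).\label{eqSand}
\end{equation}
In particular, both $\mathcal R^*$ and $\mathcal R$
\begin{enumerate}
\item[(i)] tend to $0$ if $\mu-\mu_*\to\infty$, and to $1$ if $\mu-\mu_*\to-\infty$, where $\mu_*$ is given by (\ref{eqBoundary});
\item[(ii)] equal $1-Q(0)+o(1)$ if $k$ is bounded;
\item[(iii)] equal $\Phi(-b)+o(1)$ if $k\to\infty$ and $\liminf\{\E(Z_1+b)^+-c\}>0$, and tend to $1$ if $k\to\infty$ and $\limsup\{\E(Z_1+b)^+-c\}<0$.
\end{enumerate}
\end{corollary}

The value $\Phi(-b)$ is the limiting minimax risk that Abraham et al.\ (2024) found for an ungrouped sequence with a fraction $k/n$ of signals. This is the problem that would remain if $S$ were known. By (iii), for large $k$ the ignorance of $S$ costs either nothing or everything, and the change occurs at $\log(l/s)=k\mu\,\E(Z_1+b)^+$.

\subsection{Comparison with monotone and censored weights}

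\begin{proposition}\label{propSep}
In the Normal means problem, fix $k$ and $\lambda\in(0,1)$, and let $n\ge2k$ and $s\le l/2$. Consider a weighted BH procedure at any level with $W_i\le w_i(\p_{-i})$, where $\sum_{i\in I_0}\E w_i\le1$ for every vector of non-negative means. Suppose that either
\begin{enumerate}
\item[(i)] every $w_i$ is non-increasing, or
\item[(ii)] every $w_i$ depends only on the censored values $\max(p_{i'},\lambda)$, $i'\ne i$.
\end{enumerate}
If $\mu-\sqrt{2\log(n/k)+2\log(l/s)}\to-\infty$, then the risk of the procedure is at least $1-o(1)$.
\end{proposition}

Case (i) covers Condition 1 of Bogomolov and Nandi (2025) and, without auxiliary data, Theorem 3.4 of Ignatiadis et al.\ (2026). Case (ii) describes the censored weights cited in the introduction. If $k\geq2$ and $\log n=o(\log(l/s))$, such procedures need $\mu^2$ to be asymptotically $k$ times as large as the scan sGBH does. The proposition does not cover masking, conditional calibration or censoring levels that tend to $0$.

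\section{Discussion}\label{secDis}

Exact recovery of the interesting groups is not needed for sGBH to be conservative. A leave-one-out score and a rounded normalizing constant remove all excess terms from (\ref{eqCS}), and they leave the sharp minimax risk within reach.

Three issues remain. Firstly, all results use (\ref{eqInd}) or independence, and nothing is claimed under positive dependence. Secondly, the constants in Theorem \ref{thmPower} are large and we have run no simulations, so the choice of $\epsilon$ and of the scores in moderate samples is open. Thirdly, Theorem \ref{thmPower} is not sharp when signals are dense and weak. There we compare only with the oracle sGBH, which need not be the best procedure.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52.
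\item Benjamini, Y. and Bogomolov, M. (2014). Selective inference on multiple families of hypotheses. \emph{J. R. Stat. Soc. B} 76.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.
\item Benjamini, Y., Krieger, A. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93.
\item Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2.
\item Bogomolov, M. and Nandi, S. (2025). Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.
\item Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. \emph{Ann. Statist.} 51.
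\item Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Trans. Inform. Theory} 68.
\item Chen, X. and Sarkar, S. K. (2019). A grouped, selectively weighted false discovery rate procedure. arXiv:1908.05319.
\item Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{Proc. 41st ACM STOC}.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50.
\item Heller, R., Chatterjee, N., Krieger, A. and Shi, J. (2018). Post-selection inference following aggregate level hypothesis testing in large-scale genomic data. \emph{J. Amer. Statist. Assoc.} 113.
\item Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. \emph{J. Amer. Statist. Assoc.} 105.
\item Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83.
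\item Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.
\item Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80.
\item Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551.
\item Liu, Y., Sarkar, S. K. and Zhao, Z. (2016). A new approach to multiple testing of grouped hypotheses. \emph{J. Statist. Plann. Inference} 179.
\item Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34.
\item Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.
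\item Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73.
\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66.
\item Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
\item Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.} 49.
\item Zhao, H. and Zhou, H. (2024). $\tau$-censored weighted Benjamini--Hochberg procedures under independence. \emph{Biometrika} 111.
\end{list}}

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{propFail}}

\textbf{Part (a).} Let $n_1=2N$ and $n_2=2\lfloor\sqrt N\rfloor$, with $N\to\infty$. Half of each group consists of uniform nulls. The false null p-values are constants. In group 2, $M-1$ of them take small values $x_1<\cdots<x_{M-1}$ chosen below, and all other false null p-values equal $1/2$. Let $\hat\pi^\sharp_{j0}$ be (\ref{eqStorey}) with $\lambda=1/2$, and use
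\[
\hat\pi_{j0}=\max\{\hat\pi_{j0}^\sharp,\ 1/2+n_j^{-1/3}\}+n_j^{-1}\min_{i\in G_j}p_i.
\]
This estimator is non-decreasing. It is reciprocally conservative because it exceeds $\hat\pi^\sharp_{j0}$ and $\E[1/(1+X)]\le2/n_0$ for $X\sim\mathsf{Binomial}(n_0-1,1/2)$. Since $\hat\pi_{j0}^\sharp=1/2+O_P(n_j^{-1/2})$, it is consistent, and the event $\Omega$ that both maxima equal their second arguments has probability tending to $1$.

On $\Omega$, the weight in group $j$ is a continuous function $w_j(\xi,x)$ of the smallest p-values $\xi$ of group 1 and $x$ of group 2. The function $w_2$ is strictly increasing in $\xi$, since $A$ is strictly decreasing in $\xi$. The minimum $\underline w$ and maximum $\overline w$ of $w_1$ and $w_2$ over $[0,1]^2$ are both $(1+o(1))/N$. In particular $\alpha m\overline w<1/2$ for large $N$, so the p-values equal to $1/2$ pass no threshold.

Put $\xi_r=\alpha r\underline w$. Use the intermediate value theorem to choose $x_1$ with $x_1=2\alpha w_2(\xi_1,x_1)$, and set $x_h=\alpha(h+1)w_2(\xi_h,x_1)$. For $1\le r\le M$, let $F_r$ be the event that one null p-value of group 1 lies in $(\xi_{r-1},\xi_r)$ and that, for each $h\ge1$, the $h$th smallest of the other $N'=m/2-1$ null p-values exceeds $\alpha(M+h)\overline w$. These events are disjoint. For independent uniform variables, the Simes test has size equal to its level (Simes, 1986). Conditioning on the other nulls exceeding $\alpha M\overline w$ therefore gives
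\[
\Pr(F_r)=N\alpha\underline w\,(1-\alpha M\overline w)^{N'}\Bigl(1-\frac{N'\alpha\overline w}{1-\alpha M\overline w}\Bigr)\to\alpha e^{-\alpha M}(1-\alpha).
\]

On $F_r\cap\Omega$ we have $x=x_1$ and $\xi\in(\xi_{r-1},\xi_r)$. Consider the number of $i$ with $p_i\le\alpha r'W_i$. For $r'=r$, it includes $\xi,x_1,\ldots,x_{r-1}$. For $r<r'\le M$, we have $x_{r'-1}>\alpha r'w_2(\xi,x_1)$, so it is at most $r'-1$. For $r'=M+h$ with $h\geq1$, it is at most $(M-1)+1+(h-1)<r'$. Hence $R=r$ and $\mathrm{FDP}=1/r$. Summing over $r$ proves the claim.

\textbf{Part (b).} Take $\lambda=1/2$ and $l\to\infty$ groups of size 3, only one of them interesting. Let $J$ be the number of selected groups with all p-values at most $1/2$. Then $J\to\infty$ in probability. These groups have $a_j=1$ and $n_j\hat\pi_{j0}=2$, and all others have $a_j=0$. Each of the $J$ groups contains a p-value at most $\alpha/2=\alpha JW_i$. So $R\ge J$, and $\mathrm{FDP}\ge1-3/J$ when $J\geq1$.

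\subsection{Proof of Theorem \ref{thmFDR}}

We use an inequality of Blanchard and Roquain (2008). If $p>0$ is super-uniform, $\rho$ is a non-increasing function with non-negative integer values, and $w>0$, then
\begin{equation}
\E\bigl[\one\{p\le w\rho(p)\}/\rho(p)\bigr]\le w.\label{eqBR}
\end{equation}
Indeed, if $r$ is the least value of $\rho$ on $\{t>0:t\le w\rho(t)\}$, then this set lies in $(0,wr]$.

\textbf{Step 1: fixed normalizing constants.} Let $\gamma(x)=\epsilon^2$ for $x\le1-\epsilon$ and $\gamma(x)=1-\epsilon$ otherwise. This function is non-decreasing. For $\theta\in\Gamma$, define
\[
W_i^\theta=\gamma\Bigl(\frac{A(\p^i)}\theta\Bigr)\frac{a_j(\p^i)}{\theta\,n_j\hat\pi_{j0}},\qquad i\in G_j.
\]
All these weights are non-increasing in $\p$, and so is the corresponding number $R^\theta$ of rejections. On $\{\bar A=\theta\}$ they equal the weights (\ref{eqW}).

\textbf{Step 2: summing over the grid.} Fix $i\in I_0\cap G_j$ and condition on $\p_{-i}$. We will show that
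\begin{equation}
\E\bigl[\one\{H_i\text{ is rejected}\}/R\mid\p_{-i}\bigr]\le\alpha\,\E[q_j(\p)\phi_i(\p)\mid\p_{-i}].\label{eqOne}
\end{equation}
If $a_j(\p^i)=0$, then $H_i$ is never rejected. Otherwise, let $\theta_0$ be $A(\p^i)$ rounded up to $\Gamma$, and let $\theta_r=\theta_0(1-\epsilon)^{-r}$. Since $A(\p)\ge A(\p^i)$, we have $\bar A\in\{\theta_0,\theta_1,\ldots\}$ whatever the value of $p_i$. Hence
\[
\frac{\one\{H_i\text{ is rejected}\}}R\le\sum_{r\ge0}\frac{\one\{p_i\le\alpha R^{\theta_r}W_i^{\theta_r}\}}{R^{\theta_r}}.
\]
The factor $\gamma$ in $W_i^{\theta_r}$ equals $1-\epsilon$ for $r=0$ and $\epsilon^2$ for $r\ge1$. Use $\hat\pi_{j0}\ge\hat\pi_{j0}(0,\p_{-i})$ and apply (\ref{eqBR}) to each term. The left-hand side of (\ref{eqOne}) is then at most
\[
\frac{\alpha\,a_j(\p^i)}{\theta_0\,n_j\hat\pi_{j0}(0,\p_{-i})}\Bigl\{1-\epsilon+\epsilon^2\sum_{r\ge1}(1-\epsilon)^r\Bigr\}
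\le\alpha\,\frac{a_j(\p^i)}{A(\p^i)}\int_0^1\phi_i(t,\p_{-i})\,dt,
\]
because the braces equal $1-\epsilon^2$. By (\ref{eqInd}) and the monotonicity of $\phi_i$, the integral is at most $\E[\phi_i\mid\p_{-i}]$. Also $a_j(\p^i)/A(\p^i)\le q_j(\p)$ for every value of $p_i$. This proves (\ref{eqOne}).

\textbf{Step 3: summing over the true nulls.} By (\ref{eqOne}) and (\ref{eqShare}),
\[
\FDR\le\alpha\,\E\Bigl[\sum_{j=1}^lq_j\sum_{i\in G_j}\phi_i\Bigr]\le\alpha,
\]
which is (a).

For (b), fix $i\in I_0\cap G_j$ and $\p_{-i}$ again. If no value of $p_i$ makes group $j$ stable, then $H_i$ is never rejected. Otherwise $(\sigma_1,\ldots,\sigma_l)$ does not depend on $p_i$, and neither does the stability of any other group. Whenever $H_i$ is rejected, the weights are therefore those of one fixed score system, set to zero on one fixed collection of groups. Setting these weights to zero preserves the monotonicity in Step 1. So (\ref{eqOne}) holds with $q_j$ computed from the chosen score system, and Step 3 applies unchanged.

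\subsection{Proof of Lemma \ref{lemScan}}

We first record the probability bounds needed here and later. Let $\zeta_j=\{\max(T_j,U_j)-k_j\}^+$, so that $h_j(x)\le k_j+\zeta_j$ for all $x$.

\begin{lemma}\label{lemAux}
We have $\E\zeta_j\le11$, $\max_j\zeta_j=O_P(\log m)$, $\sum_{j\notin S}\E T_j\le1/m$, and $\E E_j\le1$ for $j\notin S$. If $x,y>0$ and $(1-\epsilon)x\ge K+2y$, then
\begin{equation}
\Pr\Bigl(1+\sum_jh_j(x)>x\Bigr)\le\frac{13s}y+\frac{6x}{y^2}.\label{eqTail}
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $U_j^0$ be the maximum in the definition of $U_j$, computed from the true nulls of $G_j$ alone but with the same $n_j$. Then $U_j\le1+k_j+U_j^0$. The bound $\Pr(\mathsf{Binomial}(n,t)\ge r)\le2^{-r}e^{nt}$ gives, for $v\ge0$,
\[
\Pr(U_j^0>v)\le\sum_{r>v}2^{-r}e^{(r-v)/2}\le\frac{2^{-v}}{1-\sqrt e/2}\le6\cdot2^{-v}.
\]
So $\E U_j^0\le9$. Next, $T_j\le k_j$ unless the number of null p-values of $G_j$ in $(0,\lambda]$ exceeds its mean by $\sqrt{n_j\log m}$. By Hoeffding's inequality, this has probability at most $m^{-2}$. Since $T_j\le n_j$, the first three claims follow, the second by a union bound.

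Let $j\notin S$. Then
\[
E_j\le\sum_{r=0}^{n_j}2^{-r-1}\binom{n_j}r^{-1}\sum_{C\subseteq G_j,\,|C|=r}\ \prod_{i\in C}f(p_i).
\]
Each product is a density under which the p-values outside $C$ remain independent and uniform, so that $U_j$ has mean at most $r+10$. Hence $\E E_j\le1$ and $\E[U_jE_j]\le\sum_r2^{-r-1}(r+10)\le11$.

Finally, $1+\sum_jh_j(x)\le K+X+X'$, where
\[
X=1+\sum_{j\in S}\zeta_j+\sum_{j\notin S}T_j,\qquad X'=\sum_{j\notin S}\min(U_j,\epsilon xE_j/l).
\]
We have $\E X\le13s$ and $\E X'\le\epsilon x$. By independence, $\mathrm{Var}(X')\le\sum_{j\notin S}\epsilon x\E[U_jE_j]/l\le6x$. The event in (\ref{eqTail}) requires $X>y$ or $X'>\epsilon x+y$, so the inequalities of Markov and Chebyshev give (\ref{eqTail}). \hfill$\square$

\medskip
We now prove Lemma \ref{lemScan}. Each $h_j(x)$ is continuous and non-decreasing in $x$ and non-increasing in $\p$, while $h_j(x)/x$ is non-increasing in $x$. So $\{1+\sum_jh_j(x)\}/x$ decreases strictly from $\infty$ to $0$. It follows that $A$ exists and is unique, that $A\geq1$, and that $A$ and the $a_j$ are non-increasing in $\p$. It also follows that the event in (\ref{eqTail}) is $\{A>x\}$.

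For $i\in G_j$, write
\[
\frac{1+a_j}A=1-\sum_{j'\ne j}\frac{h_{j'}(A)}A.
\]
The right-hand side depends on $p_i$ only through $A$, and it is non-decreasing in $A$. So $(1+a_j)/A$ is no larger at $\p^i$ than at $\p$, which is (\ref{eqStable}). Subtracting $1/A$ shows that the same is true of $a_j/A$. Thus $q_j\le a_j/A$, and (\ref{eqShare}) holds. The last claim follows from $a_j/A\le T_j+\epsilon E_j/l$ and Lemma \ref{lemAux}.

\subsection{Proof of Theorem \ref{thmOracle}}

All statements below are uniform over $j\in S$ and $i\in G_j$. The assumptions give
\[
a_j(\p^i)\ge T_j(\p^i)\ge n_j(1-\hat\pi_{j0})-\frac{1+\sqrt{n_j\log m}}{1-\lambda}=(1+o_P(1))k_j.
\]
They also give $k_j/\log m\ge k_j^2/(n_j\log m)\to\infty$. So $a_j(\p)\le k_j+\zeta_j=(1+o_P(1))k_j$ by Lemma \ref{lemAux}. By (\ref{eqStable}), the maximum $\kappa$ of $\log\{A(\p)/A(\p^i)\}$ over these $i$ is $o_P(1)$. One of them is pivotal only if $\Gamma$ meets $[e^{-\kappa}A,A)$. Given $\p$, this has probability at most $\kappa/\epsilon$. Hence, with probability tending to $1$, none of them is pivotal.

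For fixed $\delta>0$, apply (\ref{eqTail}) with $y=\delta K$ and $x=(1+2\delta)K/(1-\epsilon)$. Since $s/K\to0$, we obtain $A\le(1+o_P(1))K/(1-\epsilon)$. Together with $\bar A\le A/(1-\epsilon)$, this gives
\[
W_i\ge(1-o_P(1))(1-\epsilon)^3\frac{k_j}{n_j\pi_{j0}K}.
\]
The oracle weights vanish outside the interesting groups. So, with probability tending to $1$, every $W_i$ is at least $(1-\epsilon)^4$ times its oracle value, and the claim follows.

\subsection{Proof of Theorem \ref{thmPower}}

Put $\eta=e^{-\Delta/4}$ in both parts.

\textbf{Part (a).} The FDR bound follows from Theorem \ref{thmFDR} and Lemma \ref{lemScan}. For the power, we find a large set of false nulls whose ratios $W_i/p_i$ are all large.

\textbf{Step 1: the set.} Let $r_j$ be the number of $\Delta$-visible false nulls in group $j$. Let $B$ consist of the $\Delta$-visible false nulls in those groups for which
\[
r_j\ge\eta k_j\qquad\text{and}\qquad1+k_j+\zeta_j\le k_j/\eta.
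\]
The first condition discards at most $\eta K$ indices. The second fails with probability at most $13\eta$ for each group, by Markov's inequality. Hence $\E|B|/K\ge\mathcal P(\Delta)-14\eta$. Also, (\ref{eqTail}) with $x=K/\eta$ and $y=x/8$ gives $\Pr(A>K/\eta)\le488\eta$.

\textbf{Step 2: the statistics at $\p^i$.} Fix $i\in B\cap G_j$, and write $k=k_j$ and $n=n_j$. A non-increasing density satisfies $g(t)\le1/t$. So every false null $i'\in G_j$ has
\begin{equation}
p_{i'}\le(k/n)e^{-Y_{i'}}.\label{eqP}
\end{equation}
In particular, $p_i$ and at least $r_j-1$ other p-values of the group are at most $\eta^4k/n$. Hence
\begin{equation}
U_j(\p^i)\ge r_j-2\eta^4k\ge\frac{\eta k}2\qquad\text{and}\qquad\frac{U_j(\p^i)}{p_i}\ge\frac n{2\eta^3}.\label{eqU}
\end{equation}

Let $C$ be the set of false nulls $i'\ne i$ in $G_j$ with $Y_{i'}>0$, and let $r=|C|$. By (\ref{eqVis}), there are numbers $y_{i'}\in[0,Y_{i'}]$, $i'\in C\cup\{i\}$, whose sum is exactly $\Lambda_j+k\Delta$. By (\ref{eqP}) and the monotonicity of $f$,
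\[
f(p_{i'})\ge\frac{2(n/k)e^{y_{i'}}}{\{2+\log(n/k)+y_{i'}\}^2}\quad(i'\in C),\qquad\frac1{p_i}\ge\frac nke^{y_i}.
\]
Pad the list $(y_{i'})_{i'\in C}$ with zeros to length $k$. The inequality of arithmetic and geometric means then gives $\prod_{i'\in C}\{2+\log(n/k)+y_{i'}\}\le(2+D+\Delta)^k$. Further, $\binom nr\le(n/k)^rk^r/r!\le(n/k)^re^k$. Since $E_j(\p^i)\ge2^{-r-1}\binom nr^{-1}\prod_{i'\in C}f(p_{i'})$, we obtain
\[
\frac{E_j(\p^i)}{p_i}\ge\frac{ne^{\Lambda_j}}{2k}\Bigl\{\frac{e^{\Delta-1}}{(2+D+\Delta)^2}\Bigr\}^k.
\]
The assumption on $\Delta$ gives $e^{\Delta/4}\ge(1+D)^2$ and $e^{\Delta/4}\ge2e(2+\Delta)^2$. As $2+D+\Delta\le(1+D)(2+\Delta)$, the term in braces is at least $2\eta^{-2}$. Using $e^{\Lambda_j}\ge lk/K$ and $2^k\ge2k$, we conclude that
\begin{equation}
\frac{E_j(\p^i)}{p_i}\ge\frac{nlk}{K\eta^2}.\label{eqE}
\end{equation}

\textbf{Step 3: the rejections.} By (\ref{eqStable}) and the definition of $B$, we have $A(\p^i)/A\ge\eta/k$. On $\{A\le K/\eta\}$, the bounds (\ref{eqU}) and (\ref{eqE}) give
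\[
\frac{a_j(\p^i)}{Ap_i}\ge\min\Bigl\{\frac{U_j(\p^i)}{Ap_i},\ \frac{\epsilon\eta E_j(\p^i)}{lkp_i}\Bigr\}\ge\min\Bigl\{\frac n{2K\eta^2},\ \frac{\epsilon n}{K\eta}\Bigr\}=\frac{\epsilon n}{K\eta}.
\]
Since $\gamma_i\ge\epsilon^2$, $\bar A\le2A$ and $\hat\pi_{j0}\le2/(1-\lambda)$, every $i\in B$ has $W_i/p_i\ge\epsilon^3(1-\lambda)/(4K\eta)$. Put $\tau=4\eta/\{\alpha\epsilon^3(1-\lambda)\}$. If $|B|\ge\tau K$, then $p_i\le\alpha|B|W_i$ for all $i\in B$, and all of $B$ is rejected. So $\mathrm{TDP}\ge|B|/K-\tau$ on $\{A\le K/\eta\}$, whatever the size of $B$. Therefore $\Pow\ge\mathcal P(\Delta)-502\eta-\tau$, and the claim follows from $\epsilon^3\le1/8$.

\medskip
\textbf{Part (b).} We may assume $\Delta\ge\log3$, since otherwise the bound exceeds $1$. If $R>K/\eta$, then $\mathrm{FDP}\ge1-\eta$. So every procedure satisfies
\begin{equation}
\mathrm{TDP}-\mathrm{FDP}\le\eta+\mathrm{TDP}\cdot\one\{R\le K/\eta\}.\label{eqSplit}
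\end{equation}
We average (\ref{eqSplit}) over a random rearrangement. It is a two-level version of the block priors used for ungrouped sequences, as in Abraham et al.\ (2024).

\textbf{Step 1: the prior.} Let $n$ be the common group size. For $j\in S$, put $L_j=1+\lfloor(l-s)k_j/K\rfloor$ and $N_j=\lfloor n/k_j\rfloor$. Then $\sum_jL_j\le l$ and $N_j\ge n/(2k_j)$. Either of the two assumptions gives $L_j\ge e^{\Lambda_j}/2$.

Reserve disjoint blocks of $L_j$ group positions, one for each $j\in S$. In each position $J$ of block $j$, reserve disjoint cells $C_{iJ}$ of $N_j$ locations, one for each false null $i$ of group $j$. Place group $j$ uniformly in its block, and place each of its false nulls uniformly in the corresponding cell, all independently. Below, $p_x$ is the p-value observed at location $x$, while $p_i$ and $Y_i$ stay attached to the false null $i$.

\textbf{Step 2: the posterior.} Within block $j$, define
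\[
\bar g_{iJ}=\frac1{N_j}\sum_{x\in C_{iJ}}g_i(p_x),\qquad\mathcal L_J=\prod_i\bar g_{iJ},\qquad\bar{\mathcal L}=\frac1{L_j}\sum_J\mathcal L_J.
\]
The posterior probability that location $x\in C_{iJ}$ holds a false null is
\begin{equation}
\rho_x=\frac{\mathcal L_J}{L_j\bar{\mathcal L}}\cdot\frac{g_i(p_x)}{N_j\bar g_{iJ}},\label{eqPost}
\end{equation}
and both factors are at most $1$.

Now let $J$ and $x$ be the true position and location of the false null $i$. The function $\bar{\mathcal L}$ is the joint density of the p-values in the block, so $\Pr(\bar{\mathcal L}\le\eta)\le\eta$. Given $J$, the function $\bar g_{iJ}$ is the joint density of the p-values in $C_{iJ}$, so $\Pr(\bar g_{iJ}\le\eta)\le\eta$. Given the locations and p-values of the false nulls, the mean of $\mathcal L_J$ is at most
\[
\prod_{i'}\{1+g_{i'}(p_{i'})/N_j\}\le\prod_{i'}(1+2e^{Y_{i'}})\le3^{k_j}\exp\Bigl(\sum_{i'}Y_{i'}^+\Bigr),
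\]
where $i'$ runs over the false nulls of group $j$. Markov's inequality and (\ref{eqPost}) now show that, with probability at least $1-3\eta$,
\[
\rho_x\le\min\Bigl\{\frac{2e^{Y_i}}\eta,\ \frac{2\cdot3^{k_j}}{\eta^2}\exp\Bigl(\sum_{i'}Y_{i'}^+-\Lambda_j\Bigr)\Bigr\}.
\]
If $i$ is not $(-\Delta)$-visible, then the first term is at most $2\eta^3$ or the second is at most $2\eta^{-2}(3e^{-\Delta})^{k_j}\le6\eta^2$. So the expected number of false nulls at locations with $\rho_x>6\eta^2$ is at most $K\{\mathcal P(-\Delta)+3\eta\}$.

\textbf{Step 3: conclusion.} Condition on the data and on any randomization. If $R\le K/\eta$, the expected number of correct rejections at locations with $\rho_x\le6\eta^2$ is at most $6\eta K$. By (\ref{eqSplit}), the prior mean of $\Pow-\FDR$ is at most $\mathcal P(-\Delta)+10\eta$. Some rearrangement therefore satisfies this bound.

\subsection{Proof of Corollary \ref{corNormal}}

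Write $z_i=\mu_i+Z_i$. Then $Y_i=\mu_i^2/2+\mu_iZ_i-\log(n/k)$, $\Lambda_j=k\mu c$ and $D=\mu_*^2/2$. If all nonzero means equal $\mu$, then $Y_i=\mu(Z_i+b)$, and so $\mathcal P(\pm\delta\mu)=Q(\pm\delta)$. Since $Y_i>0$ implies $\mu_i+Z_i>0$, the variable $Y_i^+$ is non-decreasing in $\mu_i$. Hence $\mathcal P(\delta\mu)\ge Q(\delta)$ throughout $\Theta$.

Let $d=c-b=(\mu_*^2-\mu^2)/(2\mu)$. If $d\to-\infty$, then $b\to\infty$ and $Q(\delta)\to1$, because $(Z_h+b)^+\ge Z_h+b$. If $d\to\infty$, then $Q(-\delta)\to0$. Indeed, either $b<-d/2$, and then $Q(-\delta)\le\Phi(\delta-d/2)$, or $c-b^+\ge d/2$, and then $Q(-\delta)\le\Pr(k^{-1}\sum_h|Z_h|>d/2-\delta)$.

Theorem \ref{thmPower}(b) with $\Delta=\delta\mu$ gives the lower bound in (\ref{eqSand}). When $D\le\mu^2$, Theorem \ref{thmPower}(a) applies with the same $\Delta$ for large $\mu$ and gives the upper bound. When $D>\mu^2$, we have $d>\mu/2$ and $Q(\delta)=o(1)$, so the upper bound follows from $\mathcal R\le1+\alpha$.

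Claim (i) follows since $d$ has the sign of $\mu_*-\mu$ and $|d|\ge|\mu_*-\mu|/2$. For (ii), condition on $Z_2,\ldots,Z_k$. The event for $Q(-\delta)$ holds and that for $Q(\delta)$ fails only if $Z_1$ lies in one of two intervals, of lengths $2\delta$ and $2k\delta$. So $Q(-\delta)-Q(\delta)\le(k+1)\delta$, and we let $\delta\downarrow0$. For (iii), the average $k^{-1}\sum_h(Z_h+b)^+$ has variance at most $1/k$. For small $\delta$, this gives $Q(\pm\delta)=\Phi(b\mp\delta)+o(1)$ in the first case and $Q(-\delta)\to0$ in the second. Letting $\delta\downarrow0$ completes the proof.

\subsection{Proof of Proposition \ref{propSep}}

Choose $s$ groups at random, choose $k$ indices at random in each, and give these indices the mean $\mu$. For an index $\iota$ drawn uniformly from the false nulls, we claim that
\begin{equation}
\E w_\iota=\frac1m\sum_{i=1}^m\E[w_i\mid H_i\text{ is false}]\le w^*:=\frac{2\lambda^{1-k}}m.\label{eqAvg}
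\end{equation}

In case (i), let $\E'$ refer to the same construction with all $l$ groups interesting. Each hypothesis is then true with probability at least $1/2$, so $\sum_i\E'[w_i\mid H_i\text{ is true}]\le2$. We can couple the two conditional laws so that every false null other than $i$ under $\E[\,\cdot\mid H_i\text{ is false}]$ is also false under $\E'[\,\cdot\mid H_i\text{ is true}]$. Thus $\p_{-i}$ is stochastically smaller under the second law, and monotonicity gives (\ref{eqAvg}).

In case (ii), let $\E'$ refer to the construction with $s-1$ interesting groups, and let $O_i$ be the event that the group of $i$ is uninteresting. This event has probability at least $1/2$, so $\sum_i\E'[w_i\mid O_i]\le2$. The groups not containing $i$ have the same joint law under $\E'[\,\cdot\mid O_i]$ as under $\E[\,\cdot\mid H_i\text{ is false}]$. Under the latter, the group of $i$ contains $k-1$ further false nulls. The censored value of each has likelihood ratio at most $1/\lambda$ with respect to a true null. This is clear at the atom $\lambda$, and above $\lambda$ it follows from $g(t)\le1/t$. So $\E[w_i\mid H_i\text{ is false}]\le\lambda^{1-k}\E'[w_i\mid O_i]$, which gives (\ref{eqAvg}).

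Fix $\eta\in(0,1)$. If $R\le K/\eta$ and $w_\iota\le w^*/\eta$, then $H_\iota$ is rejected only if $p_\iota\le Kw^*/\eta^2$. By (\ref{eqSplit}) and Markov's inequality, the prior mean of $\Pow-\FDR$ is at most
\[
2\eta+\Pr\bigl(p_\iota\le2\lambda^{1-k}\eta^{-2}K/m\bigr).
\]
The probability tends to $0$, because $\Phi^{-1}(1-t)=\sqrt{2\log(1/t)}+o(1)$ as $t\to0$ and $\log(m/K)=\log(n/k)+\log(l/s)$. Since $\eta$ is arbitrary, the claim follows.

\end{document}
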